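# A sharp efficiency bound for default Bayesian selection of decomposable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

Carvalho & Scott (2009) select a decomposable Gaussian graphical model by combining fractional Bayes factors with a prior over graphs. We determine how much can be gained by changing either ingredient. The criterion is the exponential rate at which the probability of selecting a wrong graph decays, for a fixed number $p$ of variables, in the worst case over decomposable models whose nonzero partial correlations are at least $\rho$ in absolute value, where $\rho\le 1/3$. We find the exact best rate over all priors on graphs, combined with either fractional marginal likelihoods or any fixed covariance priors of full support. Fractional Bayes factors with a suitably tuned binomial prior attain it. Its ratio to the best rate of an unrestricted procedure tends to $4/(1+\lfloor p^2/4\rfloor^{1/2})^2$ as $\rho\to0$, which is $1/169$ for $p=50$. When cliques have at most $q$ vertices, the ratio is of order $q^{-2}$ for every $p\ge q$. A rule that uses the same Bayes factors without a prior over graphs is fully efficient. We also show that, for large $p$, the fractional posterior mode needs at least of order $q^2\rho^{-2}\log p$ observations in the worst case, under every prior over graphs.

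*Some key words:* Bayesian model selection; Error exponent; Fractional Bayes factor; Gaussian graphical model; Mantel's theorem; Multiplicity correction.

## 1. Bayesian graph selection

### 1·1. *Introduction*

A Bayesian analysis of an unknown Gaussian graph needs a marginal likelihood for each graph and a prior over graphs. For the first, Carvalho & Scott (2009) derive the hyper-inverse Wishart $g$-prior from the fractional Bayes factors of O'Hagan (1995). For the second, they use a prior that corrects for multiple testing. They regard conjugacy as a restriction forced on them by computation. It is natural to ask what a nonconjugate prior, another training fraction or a better multiplicity correction could achieve.

Existing theory does not answer this question. Niu et al. (2021) prove selection consistency under a hyper-inverse Wishart $g$-prior for $p=O(n^\alpha)$ with $\alpha<1/3$. Lee & Cao (2021) allow $p>n$, under a signal condition that strengthens polynomially with the permitted number of edges, and Foygel & Drton (2010) treat an extended Bayesian information criterion. These are sufficient conditions for particular procedures. The lower bounds of Wang et al. (2010) hold for all procedures, and so cannot separate Bayesian ones from others. Error exponents are known for Gaussian trees (Tan et al., 2010) and for nested sequences of models (Merhav, 1989; Chambaz, 2006). We know of no earlier determination of the best exponent over priors.

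We give one for decomposable models whose nonzero partial correlations are at least $\rho\le1/3$ in absolute value. Conjugacy turns out to cost nothing: no fixed covariance priors of full support have a better worst-case exponent than fractional Bayes factors with a tuned prior over graphs. All of these procedures, however, fall short of the unrestricted optimum by a factor of order $p^2$.

The reason is that prior odds multiply along chains of graphs. To exclude false edges, the prior must charge for every edge along a chain. Yet $\lfloor p^2/4\rfloor$ edges, each with partial correlation $\rho$, can together carry only the information of one. Section 3 turns this observation into a bound, and § 4 uses Mantel's theorem to show that the bound is exact. Section 5 gives a version for finite samples.

### 1·2. *Notation and standard facts*

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$ vectors. Put $S=X'X/n$ and $\Omega=\Sigma^{-1}$. The graph $G(\Sigma)$ joins $i$ and $j$ when $\Omega_{ij}\ne0$. For a pair $e=(i,j)$, the partial correlation is $r_e(\Sigma)=-\Omega_{ij}/(\Omega_{ii}\Omega_{jj})^{1/2}$, and $z_e(\Sigma)=\tanh^{-1}r_e(\Sigma)$.

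Let $\mathcal D$ be the set of decomposable graphs on $p$ vertices, $|G|$ the number of edges of $G$, and $M^+(G)$ the set of positive-definite $\Sigma$ with $G(\Sigma)\subseteq G$. For positive-definite $R$ and $\Gamma$, define
$$
\mathrm{KL}(R,\Gamma)=\tfrac12\{\operatorname{tr}(R\Gamma^{-1}-I)-\log|R\Gamma^{-1}|\},\qquad D_G(R)=\min_{\Gamma\in M^+(G)}\mathrm{KL}(R,\Gamma).
$$

We use the following facts (Dempster, 1972; Lauritzen, 1996, Ch. 5). If $G\in\mathcal D$ and the clique submatrices of a symmetric matrix $R$ are positive definite, exactly one $R^G\in M^+(G)$ agrees with $R$ on the diagonal and on the edges of $G$. It has the largest determinant among positive-definite matrices that agree with $R$ there. This determinant is the product of the clique minors of $R$ divided by the product of its separator minors. For positive-definite $R$ and $\Gamma\in M^+(G)$,
$$
D_G(R)=\mathrm{KL}(R,R^G)=\tfrac12\log\frac{|R^G|}{|R|},\qquad \mathrm{KL}(R,\Gamma)=D_G(R)+\mathrm{KL}(R^G,\Gamma). \tag{1}
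$$

By Cramér's theorem (Dembo & Zeitouni, 1998), $S$ satisfies a large deviation principle with rate function $\mathrm{KL}(\cdot,\Sigma)$. Thus, for an open set $O$ of positive-definite matrices and $t>0$,
$$
\mathrm{pr}(S\in O)\ge\exp\Big\{-n\inf_{R\in O}\mathrm{KL}(R,\Sigma)-o(n)\Big\},\qquad \mathrm{pr}\{\mathrm{KL}(S,\Sigma)\ge t\}\le e^{-nt+o(n)}. \tag{2}
$$
The sets $\{R:\mathrm{KL}(R,\Sigma)\le t\}$ are compact. Until § 5, $p$ is fixed and $n\to\infty$.

### 1·3. *Regular Bayes rules*

We allow two types of marginal likelihood.

(a) The likelihood is integrated against probability measures $\Pi_{n,G}$ on $M^+(G)$ that do not depend on the data, and $n^{-1}\log\Pi_{n,G}(O)\to0$ for every nonempty open $O\subseteq M^+(G)$.

(b) The marginal likelihood is $c_n(G)|S^G|^{-a_n/2}$, for nonrandom $c_n(G)>0$ and $a_n\to\infty$.

Type (a) contains every fixed family of proper priors with full support. Examples are the conventional hyper-inverse Wishart prior, its hierarchical mixtures, and nonlocal priors in the sense of Johnson & Rossell (2010) whose densities vanish only on submodels.

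Type (b) contains the fractional marginal likelihood with training fraction $g$, provided that $n(1-g)\to\infty$. Indeed, Theorem 1 of Carvalho & Scott (2009) can be written as
$$
Q_g(X\mid G)=c_n(G)|S^G|^{-n(1-g)/2},\qquad c_n(G)\propto g^{|G|}\prod_{v}\frac{\Gamma\{(n+s_v)/2\}}{\Gamma\{(gn+s_v)/2\}}, \tag{3}
$$
where $s_v$ counts the earlier neighbours of $v$ in a perfect numbering. For their default $g=1/n$, we have $\log\{c_n(G)/c_n(H)\}=O(\log n)$. The data-dependent priors of Niu et al. (2021) and Lee & Cao (2021) also give marginal likelihoods of type (b).

A *regular Bayes rule* combines marginal likelihoods of either type with an arbitrary sequence of priors $\pi_n$ on $\mathcal D$, and selects $G$ whenever the posterior probability of $G$ exceeds $1/2$. This covers both the posterior mode and the graph formed by the edges with inclusion probability above $1/2$. The priors $\pi_n$ need not be exchangeable and may exclude graphs.

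## 2. Error exponents

### 2·1. *The criterion and a benchmark*

Throughout, $0<\rho\le1/3$ and $2\le q\le p$. Let $\mathcal P_q$ consist of the matrices $\Sigma$ for which $G(\Sigma)$ is decomposable, its cliques have at most $q$ vertices, and $|r_e(\Sigma)|\ge\rho$ on each of its edges. For a selection rule $\hat G_n$, put
$$
\Lambda(\Sigma)=\liminf_{n\to\infty}-\frac1n\log\mathrm{pr}_\Sigma\{\hat G_n\ne G(\Sigma)\},\qquad \Lambda_q=\inf_{\Sigma\in\mathcal P_q}\Lambda(\Sigma).
$$
A small error probability $\delta$ requires about $\log(1/\delta)/\Lambda(\Sigma)$ observations, so ratios of exponents are efficiencies. Rules may be tuned using $p$, $q$ and $\rho$.

Write $\psi(x)=\log\cosh x$ and $\zeta=\tanh^{-1}\rho$. For $k\ge1$, define $x_k\in(0,\zeta)$ and $\lambda_k$ by
$$
k\,\psi(x_k)=\psi(\zeta-x_k),\qquad \lambda_k=\psi(x_k). \tag{4}
$$
The root is unique by monotonicity, and $\lambda_1=\psi(\zeta/2)$. Since $\psi(2x)\le4\psi(x)$, we have $\lambda_1\ge\psi(\zeta)/4\ge\rho^2/8$. Since $\psi(x)\sim x^2/2$ near zero,
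$$
\lambda_k/\lambda_1\to4/(1+k^{1/2})^2\qquad(\rho\to0). \tag{5}
$$

The following lemma measures the information carried by partial correlations. It is proved in the Appendix.

**Lemma 1.** *Let $R$ and $\Gamma$ be positive definite, and let $G\in\mathcal D$.*

(i) *For every pair $e$, $\mathrm{KL}(R,\Gamma)\ge\psi\{z_e(R)-z_e(\Gamma)\}$. In particular, $D_G(R)\ge\psi\{z_e(R)\}$ if $e\notin G$.*

(ii) *Let $M(z)$ be the $2\times2$ matrix with diagonal entries $\cosh z$ and off-diagonal entries $\sinh z$. Then $\mathrm{KL}\{M(z-x)/\cosh x,\,M(z)\}=\psi(x)$.*

(iii) *Let $0<\tanh y\le1/3$. If three vertices are pairwise nonadjacent in $G$, and $|z_e(R)|>y$ for all three pairs, then $D_G(R)>2\psi(y)$.*

The benchmark follows from the classical two-point argument of Chernoff (1952).

**Proposition 1.** *The largest value of $\Lambda_q$ over all selection rules is $\lambda_1$.*

*Proof.* Select the pairs with $|z_e(S)|>\zeta/2$, a thresholding rule of the kind studied by Drton & Perlman (2004). By Lemma 1(i) this is correct when $\mathrm{KL}(S,\Sigma)<\lambda_1$, so (2) gives $\Lambda_q\ge\lambda_1$.

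Conversely, take $\Sigma_0=I$, $\Sigma_1=M(\zeta)\oplus I$ and $R=\{M(\zeta/2)/\cosh(\zeta/2)\}\oplus I$. Lemma 1(ii) gives $\mathrm{KL}(R,\Sigma_i)=\lambda_1$ for $i=0,1$. For one value of $i$, the event $\hat G_n\ne G(\Sigma_i)$ has probability at least $1/2$ under $R$ for infinitely many $n$. By the law of large numbers for the loglikelihood ratio, its probability under $\Sigma_i$ is at least $e^{-n\lambda_1-o(n)}$ for those $n$. □

### 2·2. *Reduction to a penalty*

Under a regular Bayes rule, the posterior has the form
$$
\pi_n(G\mid X)\propto\exp[-a_n\{D_G(S)+w_n(G)+\eta_n(G,S)\}], \tag{6}
$$
where $a_n\to\infty$, the function $w_n:\mathcal D\to[0,\infty]$ is nonrandom with minimum zero, and $\eta_n(G,\cdot)\to0$ uniformly on compact sets of positive-definite matrices.

For type (b), this follows from (1) with $\eta_n=0$. For type (a), take $a_n=n$ and
$$
\eta_n(G,R)=-\frac1n\log\int e^{-n\mathrm{KL}(R,\Gamma)}\,\Pi_{n,G}(\mathrm d\Gamma)-D_G(R)\ge0.
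$$
Given $R_0$ and $\epsilon>0$, continuity provides neighbourhoods $U$ of $R_0$ and $O$ of $R_0^G$ such that $\mathrm{KL}(R,\Gamma)\le D_G(R)+\epsilon$ on $U\times O$. Hence $\eta_n\le\epsilon-n^{-1}\log\Pi_{n,G}(O)$ on $U$, and a finite cover gives uniform convergence.

**Lemma 2.** *For a regular Bayes rule, let $w$ be a limit point of $(w_n)$ in $[0,\infty]^{\mathcal D}$. If $G(\Sigma)\in\mathcal D$ and $\mathrm{KL}(R,\Sigma)<\Lambda(\Sigma)$, then $G(\Sigma)$ minimizes $D_G(R)+w(G)$ over $\mathcal D$. In particular, $w\{G(\Sigma)\}$ is finite.*

*Proof.* The minimum is finite because $\min w=0$. If the assertion fails at $R$, it fails on a nonempty open subset of $\{\mathrm{KL}(\cdot,\Sigma)<\Lambda(\Sigma)\}$.

For $G\ne H$, the function $D_G-D_H$ is real analytic on the positive-definite cone. It is not constant, since it vanishes at $I$ but not at a matrix belonging to exactly one of $M^+(G)$ and $M^+(H)$. Its level sets are therefore nowhere dense.

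Consequently the open subset contains a closed ball on which a single graph $H\ne G(\Sigma)$ is the minimizer, by a positive margin. Along a subsequence with $w_n\to w$, (6) shows that $\pi_n(H\mid X)\to1$ uniformly for $S$ in this ball. The rule then errs whenever $S$ lies in the ball, and the first bound in (2) contradicts the definition of $\Lambda(\Sigma)$. □

We shall apply Lemma 2 at matrices that suggest exactly one false edge.

**Lemma 3.** *Suppose that $\Sigma\in M^+(G)$, that $e\notin G$, and that $G$ and $G+e$ are decomposable. For every $t>0$ there is $R\in M^+(G+e)$ with $\mathrm{KL}(R,\Sigma)=D_G(R)=t$.*

*Proof.* Replace the entry of $\Sigma$ at $e$ by $y$. The clique submatrices for $G+e$ remain positive definite for $y$ in a bounded open interval. Let $R_y$ be their completion in $M^+(G+e)$. Then $R_y^G=\Sigma$, so
$$
\mathrm{KL}(R_y,\Sigma)=D_G(R_y)=\tfrac12\log(|\Sigma|/|R_y|).
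$$
This is continuous in $y$ and zero at the original entry. At an endpoint of the interval, a principal minor of $R_y$ tends to zero while the diagonal stays fixed. Fischer's inequality gives $|R_y|\to0$, so every value $t>0$ is attained. □

## 3. A bound for all regular Bayes rules

### 3·1. *Two families of examples*

Fix disjoint nonempty vertex sets $A$ and $B$, and write $1_C$ for the indicator vector of a set $C$. Variables outside $A\cup B$ are taken to be independent standard normal.

The first family joins $A$ to $B$ one edge at a time. For $B_0\subsetneq B$, $v\in B\setminus B_0$ and $T\subsetneq A$, the *bridge graph* is the union of the complete graphs on
$$
C_1=B,\qquad C_2=B_0\cup\{v\}\cup T,\qquad C_3=B_0\cup A.
$$
These sets have the running intersection property, so the graph is decomposable. It is the graph of the precision matrix
$$
\Omega=I+1_{C_1}1_{C_1}'+1_{C_2}1_{C_2}'+1_{C_3}1_{C_3}'. \tag{7}
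$$
Vertices outside $B_0$ have $\Omega_{ii}\le3$, so an edge between two of them has $|r_e|\ge1/3$. An edge from $B_0$ to a vertex lying in $m$ of the three sets has $|r_e|=m/\{4(1+m)\}^{1/2}>1/3$.

Call the pairs $(v,u)$ with $u\in A\setminus T$ *available*. Adding an available edge gives another bridge graph or the complete graph on $A\cup B$: when $T$ reaches $A$, move $v$ into $B_0$ and begin again with a new $v$ and $T=\emptyset$. Starting from separate cliques on $A$ and $B$, any sequence of such additions reaches the complete graph in $|A||B|$ steps.

The second family lies at the end of this chain. For $0<\epsilon\le1/2$, let $\Sigma_\epsilon$ have, on $A\cup B$, the precision matrix
$$
\epsilon I+1_A1_A'+1_B1_B'-\rho(1+\epsilon)(1_A1_B'+1_B1_A'). \tag{8}
$$
This is positive definite, and its graph is complete. The partial correlations equal $-1/(1+\epsilon)$ within each group and $\rho$ between the groups.

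An orthogonal change of coordinates within each group makes all variables independent except the two normalized group sums. Their correlation is
$$
\gamma_\epsilon=\rho(1+\epsilon)\left\{\frac{|A||B|}{(|A|+\epsilon)(|B|+\epsilon)}\right\}^{1/2}\in[\rho,\rho(1+\epsilon)]. \tag{9}
$$
Thus $|A||B|$ edges express a single correlation. Up to signs, this is the structure of two funds, each close to the sum of its own holdings, whose tracking errors are correlated.

Precision matrices of the form $I+a1_C1_C'$ were used by Wang et al. (2010). The case $|A|=1$, $|B|=2$ of (8) is, up to signs and scaling, an example that Misra et al. (2020) use to discuss condition numbers.

### 3·2. *The bound*

**Theorem 1.** *Let $0<\rho\le1/3$, $2\le q\le p$ and $k=\lfloor q^2/4\rfloor$. Every regular Bayes rule has $\Lambda_q\le\lambda_k$.*

*Proof.* Suppose that $\Lambda_q>\lambda_k$. Choose $x\in(x_k,\zeta)$ with $\psi(x)<\Lambda_q$, and let $w$ be as in Lemma 2. Take $|A|=\lfloor q/2\rfloor$ and $|B|=\lceil q/2\rceil$, and let $G_0\subset\cdots\subset G_k$ be a chain from § 3·1. By (7) and (8), each $G_i$ is the graph of a member of $\mathcal P_q$. Hence each $w(G_i)$ is finite.

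For $i<k$, apply Lemma 3 to the covariance matrix given by (7), with $t=\psi(x)$. The resulting $R$ has $D_{G_i}(R)=\psi(x)$ and $D_{G_{i+1}}(R)=0$. Lemma 2 gives $w(G_{i+1})-w(G_i)\ge\psi(x)$, and therefore
$$
w(G_k)-w(G_0)\ge k\,\psi(x). \tag{10}
$$

Now put $\zeta_\epsilon=\tanh^{-1}\gamma_\epsilon$. Invertible linear maps within $A$ and within $B$ preserve $\mathrm{KL}$, $D_{G_0}$ and $D_{G_k}$, and such a map takes $\Sigma_\epsilon$ to $M(\zeta_\epsilon)\oplus I$. In these coordinates let
$$
R=\{M(\zeta_\epsilon-x)/\cosh x\}\oplus I.
$$
Then $\mathrm{KL}(R,\Sigma_\epsilon)=\psi(x)$, $D_{G_k}(R)=0$ and $D_{G_0}(R)=\psi(\zeta_\epsilon-x)$. Lemma 2 gives
$$
w(G_k)-w(G_0)\le\psi(\zeta_\epsilon-x). \tag{11}
$$
Combining (10) and (11) and letting $\epsilon\to0$ yields $k\psi(x)\le\psi(\zeta-x)$. This contradicts $x>x_k$. □

## 4. Optimality of fractional Bayes factors

### 4·1. *A sufficient condition*

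Let $F_\lambda$ denote the posterior mode under the marginal likelihood (3), with $g=1/n$, and the prior
$$
\pi_n(G)\propto e^{-n\lambda|G|}.
$$
This is the binomial prior in equation (15) of Carvalho & Scott (2009), with inclusion odds $e^{-n\lambda}$. In (6) it gives $a_n=n-1$, $\eta_n=0$ and $w_n(G)\to\lambda|G|$.

**Lemma 4.** *Let $G_*=G(\Sigma)$ be decomposable. Suppose that*
$$
D_G(R)>j\lambda \tag{12}
$$
*whenever $\mathrm{KL}(R,\Sigma)<\lambda$ and $G\in\mathcal D$ omits exactly $j\ge1$ edges of $G_*$. Then $F_\lambda$ has $\Lambda(\Sigma)\ge\lambda$.*

*Proof.* Let $\mathrm{KL}(R,\Sigma)<\lambda$. By (1), both $D_{G_*}(R)$ and $\mathrm{KL}(R^{G_*},\Sigma)$ are less than $\lambda$. Suppose that $G\ne G_*$ omits $j$ true edges and contains $f$ false ones.

If $f=0$, then (1) and (12) give $D_G(R)-D_{G_*}(R)=D_G(R^{G_*})>j\lambda$. If $f\ge1$, then $D_G(R)-D_{G_*}(R)>(j-1)\lambda$, and this holds also for $j=0$. In both cases the difference exceeds $(j-f)\lambda$. Thus $G_*$ is the unique minimizer of $D_G(R)+\lambda|G|$.

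For $t<\lambda$, the margin is bounded away from zero on the compact set $\{\mathrm{KL}(\cdot,\Sigma)\le t\}$. For large $n$ the rule is therefore correct whenever $S$ lies in that set. Now apply (2) and let $t\uparrow\lambda$. □

### 4·2. *The exact optimum*

A graph can omit more edges than the $\lfloor p^2/4\rfloor$ used in Theorem 1. By the theorem of Mantel (1907), however, any set of more than $\lfloor p^2/4\rfloor$ edges on $p$ vertices contains a triangle. Omitting a triangle loses enough information to outweigh the additional saving in prior penalty.

**Theorem 2.** *Let $p\ge2$, $0<\rho\le1/3$ and $k=\lfloor p^2/4\rfloor$. The largest value of $\Lambda_p$ over regular Bayes rules is exactly $\lambda_k$, and $F_{\lambda_k}$ attains it. The best efficiency $\lambda_k/\lambda_1$ of a regular Bayes rule therefore tends to*
$$
\frac{4}{(1+\lfloor p^2/4\rfloor^{1/2})^2}\qquad(\rho\to0).
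$$

*Proof.* In view of Theorem 1, Proposition 1 and (5), it suffices to verify (12) for $\lambda=\lambda_k$ and $\Sigma\in\mathcal P_p$. Put $y=\zeta-x_k$, so that $\psi(y)=k\lambda$. If $\mathrm{KL}(R,\Sigma)<\lambda$, Lemma 1(i) gives $|z_e(R)|>y$ on every true edge.

If $G$ omits $j$ true edges with $1\le j\le k$, Lemma 1(i) gives $D_G(R)>k\lambda\ge j\lambda$. If $j>k$, the omitted edges contain a triangle, and Lemma 1(iii) gives $D_G(R)>2k\lambda$. This suffices, because $j\le p(p-1)/2\le2k$. □

The limiting efficiency is $1$ for $p=2$, $4/9$ for $p=4$ and $1/9$ for $p=10$. For $p=50$, the dimension of the autoregressive example of Carvalho & Scott (2009), it is $1/169$.

### 4·3. *Graphs with small cliques*

On a sparser class, the loss is governed by the clique size, whatever the number of variables or the vertex degrees.

**Theorem 3.** *Let $0<\rho\le1/3$ and $2\le q\le p$. The supremum of $\Lambda_q$ over regular Bayes rules lies between $\rho^2/(64q^2)$ and $3\rho^2/q^2$. The rule $F_\lambda$ with $\lambda=\rho^2/(64q^2)$ has $\Lambda_q\ge\lambda$.*

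*Proof.* For the upper bound, combine Theorem 1 with $\lambda_k\le\psi(\zeta)/k$, $\psi(\zeta)\le9\rho^2/16$ and $\lfloor q^2/4\rfloor\ge2q^2/9$.

For the lower bound we verify (12). Rescale so that $\Omega$ has unit diagonal, and write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. In a perfect numbering of $G(\Sigma)$, each vertex has at most $q-1$ earlier neighbours. The vertices can thus be split into $q$ classes, on each of which $\Omega$ is the identity. The triangle inequality for the norm $(x'\Omega x)^{1/2}$ then gives $\|\Omega\|\le q$. Hence $\Omega^2\preceq q\Omega$, and every column of $\Omega$ has squared length at most $q$.

Let $J$ be the symmetric matrix that agrees with $\Omega$ on the $j$ omitted edges and is zero elsewhere. Put $\beta=\|J\|_F$, so that $\beta^2\ge2j\rho^2$. The lower triangular part $L$ of $J$ has fewer than $q$ nonzero entries in each row. By the Cauchy–Schwarz inequality,
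$$
\|Lx\|^2\le q\sum_{i,l}L_{il}^2x_l^2\le q^2\|x\|^2,
$$
and so $\|J\|\le2q$.

Let $\mathrm{KL}(R,\Sigma)<\lambda$, and let $\mu_i$ be the eigenvalues of $\Sigma^{1/2}R^{-1}\Sigma^{1/2}$. Then
$$
\sum_i(\mu_i^{-1}+\log\mu_i-1)<2\lambda.
$$
This forces $\mu_i\le2$, and on $(0,2]$ the summand is at least $(\mu_i-1)^2/8$. Consequently $\|R^{-1}\|\le2q$ and $\|\Sigma^{1/2}R^{-1}\Sigma^{1/2}-I\|_F\le4\lambda^{1/2}$.

The matrix $W=R^{-1/2}JR^{-1/2}$ therefore satisfies $\|W\|\le4q^2$, $\|W\|_F\le2q\beta$ and
$$
\operatorname{tr}W\ge\operatorname{tr}(\Omega J)-4\lambda^{1/2}\|\Omega^{1/2}J\Omega^{1/2}\|_F\ge\beta^2-\rho\beta/2>\beta^2/2.
$$

Take $t=1/(16q^2)$. The matrix $R+tJ$ is positive definite, and it agrees with $R$ on the diagonal and on the edges of $G$. Hence $|R^G|\ge|R+tJ|$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, we obtain
$$
D_G(R)\ge\tfrac12\log|I+tW|>\tfrac12\big(t\beta^2/2-4t^2q^2\beta^2\big)=\frac{\beta^2}{128q^2}\ge j\lambda. \qquad\square
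$$

### 4·4. *Recovering full efficiency*

The same Bayes factors can be used without a prior over graphs. With $g=1/n$, retain the graphs that satisfy
$$
Q_g(X\mid G)>e^{-n\lambda}\max_{H\in\mathcal D}Q_g(X\mid H).
$$
Let $W_\lambda$ select the retained graph with fewest edges, breaking ties in favour of larger $Q_g$.

The retained set is an Occam's window (Madigan & Raftery, 1994). The idea of choosing the simplest model that is not rejected appears in Edwards & Havránek (1987), and Merhav et al. (1989) and Merhav (1989) prove exponential optimality of such rules for nested models. Here the rule is never worse than the corresponding posterior mode.

**Theorem 4.** (i) *For every $\lambda>0$ and every $\Sigma$ with a decomposable graph, the exponent $\Lambda(\Sigma)$ of $W_\lambda$ is at least that of $F_\lambda$.*

(ii) *If $0<\lambda\le\lambda_1$, then $W_\lambda$ has $\Lambda_p\ge\lambda$. In particular, $W_{\lambda_1}$ attains the optimum of Proposition 1.*

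*Proof.* (i) Write $G_*=G(\Sigma)$. Ties in $Q_g$ or in posterior probability have probability zero. Suppose that $F_\lambda$ selects $G_*$. Every graph with fewer edges then has $Q_g(X\mid G)<e^{-n\lambda}Q_g(X\mid G_*)$ and is not retained. Every other graph with $|G_*|$ edges has smaller $Q_g$. Thus $W_\lambda$ also selects $G_*$, unless $G_*$ is not retained.

By (3), that exception requires $D_{G_*}(S)\ge\lambda-o(1)$. If $G_*$ is complete, this is impossible for large $n$. Otherwise it has probability at most $e^{-n\lambda+o(n)}$ by (2), so it suffices to show that the exponent of $F_\lambda$ is at most $\lambda$. Some edge $e$ can be added to $G_*$ without destroying decomposability (Lauritzen, 1996, Ch. 2). For any $t>\lambda$, the matrix of Lemma 3 favours $G_*+e$ over $G_*$ under the penalty $\lambda|G|$. Lemma 2 gives the required bound.

(ii) Fix $t<\lambda$. Uniformly on $\{\mathrm{KL}(S,\Sigma)\le t\}$,
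$$
\frac1n\log\frac{\max_HQ_g(X\mid H)}{Q_g(X\mid G)}=D_G(S)+o(1).
$$
On this set $D_{G_*}(S)\le t$. By Lemma 1(i), every graph that omits a true edge has $D_G(S)>\lambda_1$, by a fixed margin. For large $n$, therefore, $G_*$ is retained and every retained graph contains it. Apply (2) and let $t\uparrow\lambda$. □

For $p\ge3$ and $\lambda_{\lfloor p^2/4\rfloor}<\lambda\le\lambda_1$, Theorem 1 shows that the improvement in (i) is strict at some $\Sigma$.

### 4·5. *Remarks*

The support condition in § 1·3 cannot be dropped. Suppose that the prior under $G$ is confined to the members of $\mathcal P_p$ with graph $G$, and has full support there. If $\mathrm{KL}(S,\Sigma)<\lambda_1$, Lemma 1(i) puts every member of $\mathcal P_p$ with a different graph at divergence greater than $\lambda_1$ from $S$. The posterior mode, under a uniform prior on the graphs that occur in $\mathcal P_p$, then attains $\lambda_1$. Knowledge of the minimum signal is thus enough when it is built into the covariance priors, whereas by Theorem 1 no prior over graphs can make equal use of it when $p\ge3$.

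A fixed positive prior over graphs, including the multiplicity-correction prior of Carvalho & Scott (2009), gives $w=0$ when $g=1/n$. Lemmas 2 and 3 then give exponent zero at every incomplete decomposable graph. This is why we let the prior depend on $n$. The next section instead holds the error probability fixed.

The efficiencies above describe the worst case. They do not assert a comparable loss at every covariance matrix.

## 5. Multiplicity correction in finite samples

When $p$ is large, the multiplicity of available edges forces a charge of order $\log p$ per edge, even if the required probability of success is only $1/2$. In this section the candidates are the decomposable graphs whose cliques have fewer than $n$ vertices, as in Carvalho & Scott (2009).

**Theorem 5.** *There are absolute constants $c>0$ and $p_0$ such that the following hold for $0<\rho\le1/3$.*

(i) *Let $p\ge p_0$ and $2\le q\le p$. Take any $g\in(0,1)$ and any prior over the candidates. Suppose that the fractional posterior mode is correct with probability at least $1/2$ for every $\Sigma\in\mathcal P_q$ whose graph has no connected component with more than $q$ vertices. Then*
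$$
n\ge c\,q^2\rho^{-2}\log p.
$$

(ii) *For $q=p$ this order is attained. If $g=1/n$, $\pi_n(G)\propto p^{-6|G|}/c_n(G)$ and $n\ge50p^2\rho^{-2}\log p$, then the mode is correct with probability tending to one as $p\to\infty$, uniformly over $\mathcal P_p$.*

*Proof.* (i) The hypothesis forces $n>q$, since a clique on $q$ vertices must be selectable. By (3), the mode minimizes $\log|S^G|+w(G)$ for a nonrandom function $w$, which must be finite at each graph covered by the hypothesis.

Put $h=\lfloor q/2\rfloor$ and $b=\lfloor p/(2h)\rfloor$, so that $bh\ge p/4$. Take $b$ disjoint blocks $A_i\cup B_i$ with $|A_i|=|B_i|=h$, and let $G_0$ consist of the $2b$ separate cliques. Given $G_t$, add the available edge $e$, in any block, that maximizes $w(G_t+e)$. After $m=bh^2$ steps all blocks are complete.

Let $N_t$ be the number of available edges at $G_t$. For $t<m/2$, at least $b/2$ blocks are unfinished, so $N_t\ge b/2$. Also, the number of available edges in the block being extended takes each value $1,\ldots,h$ equally often, so $N_t\ge h/2$ for at least half of the steps. Since $\max(b,h)\ge p^{1/2}/2$, at least half of the steps have $N_t\ge p^{1/2}/4$.

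Fix $t<m$. Generate the data from (7) in unfinished blocks and from the precision matrix $I+11'$ in finished ones. For an available edge $e=(v,u)$, put $Z=B_0\cup T$ in its block. The determinant formula gives
$$
|S^{G_t}|/|S^{G_t+e}|=1+\xi_u^2/Y_u .
$$
Here $Y_u$ is the residual sum of squares of the column $X_u$ on $X_{Z\cup\{v\}}$, and $\xi_u$ is the coordinate of $X_u$ along the normalized residual of $X_v$ on $X_Z$.

Let $U$ be the set of these $N_t$ vertices $u$, and condition on the columns outside $U$. The conditional mean of $X_u$ lies in the span of the corresponding $X_Z$. Hence $(\xi_u)$ is centred normal with precision matrix $\Omega_{UU}$, and is independent of $(Y_u)$. Since $\Omega_{UU}\succeq I$, each $Y_u$ has mean at most $n$.

Since $\Omega_{uu}=2$, each $\xi_u$ has variance at least $1/2$ given any of the others. Successive conditioning yields
$$
\mathrm{pr}\big(\max_u\xi_u^2\le\tfrac12\log N_t\big)\le\{\mathrm{pr}(\chi_1^2\le\log N_t)\}^{N_t},
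$$
which is below $1/5$ for large $N_t$. By independence and Markov's inequality, the value of $Y_u$ at the maximizing $u$ exceeds $5n$ with probability at most $1/5$. Thus $\max_u\xi_u^2/Y_u\ge(\log N_t)/(10n)$ with probability at least $3/5$.

This event intersects the event that $G_t$ is the mode. By the choice of $G_{t+1}$, for large $N_t$,
$$
w(G_{t+1})-w(G_t)\ge\log\{1+(\log N_t)/(10n)\}.
$$
All other increments are nonnegative, because the determinant ratio is at least one. For large $p$ it follows that
$$
w(G_m)-w(G_0)\ge\tfrac12bh^2\log\{1+(\log p)/(30n)\}. \tag{13}
$$

Next generate every block from (8) with $\epsilon=1/2$. With probability at least $1/2$, the left side of (13) is at most the nonnegative variable
$$
\Delta=\sum_{i=1}^b\log\frac{|S_{A_i}||S_{B_i}|}{|S_{A_i\cup B_i}|}.
$$
It is therefore at most $2E(\Delta)$. Bartlett's decomposition gives
$$
E(\Delta)/b=-\log(1-\gamma_\epsilon^2)+\sum_{\nu=n-2h+1}^{n-h}\big(E\log\chi^2_{\nu+h}-E\log\chi^2_\nu\big).
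$$

The first term is at most $3\rho^2$ by (9). The trigamma function is at most $2/x$ for $x\ge1$, and $\nu\ge2$, so each summand is at most $2\log(1+h/\nu)$. The sum is thus at most $4h^2/n$ if $n\ge4h$, and at most $2\log\binom{2h}{h}\le12h^2/n$ otherwise. With (13), this gives
$$
\log\{1+(\log p)/(30n)\}\le12\rho^2/h^2+48/n.
$$
The right side is bounded by an absolute constant, so $\log p\le C(1+n\rho^2/h^2)$ for an absolute constant $C$. Since $h\ge q/3$, the claim follows for large $p$.

(ii) The posterior is proportional to $\exp\{-(n-1)D_G(S)-6|G|\log p\}$. Bartlett's decomposition and Jensen's inequality give
$$
E\,\mathrm{KL}(S,\Sigma)\le\tfrac12\sum_{s=0}^{p-1}\log\frac{n}{n-s-2}=O(p^2/n).
$$
Hence $\mathrm{KL}(S,\Sigma)<\lambda_1/2$ with probability $1-O(1/\log p)$. On this event, Lemma 1(i) shows that a graph omitting an edge of $G_*=G(\Sigma)$ has
$$
(n-1)\{D_G(S)-D_{G_*}(S)\}>(n-1)\rho^2/16\ge3p^2\log p,
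$$
so it is not the mode.

Now suppose that $G$ contains $G_*$ and has $f\ge1$ further edges. Then $|S^G|/|S^{G_*}|$ is distributed as a product of $f$ independent beta variables with parameters $(\nu_i/2,1/2)$, where $n-p<\nu_i<n$ (Lauritzen, 1996, § 5·3, with known mean). Their moments of order $-(n-1)/4$ tend uniformly to $2^{1/2}$, because $p/n\to0$.

For large $p$, Markov's inequality applied to the square root of the posterior odds shows that $G$ matches or beats $G_*$ with probability at most $(2p^{-3})^f$. There are at most $(p^2/2)^f$ such graphs, and $\sum_{f\ge1}p^{-f}\to0$. □

For comparison, Misra et al. (2020, Theorem 1) recover a graph of maximum degree $d$, with partial correlations at least $\rho$ in absolute value on its edges, with probability greater than $1-\delta$ once
$$
n>2d+192\rho^{-2}d\log p+64\rho^{-2}\log(4d/\delta).
$$
For $q\le p/2$, their procedure handles the class in Theorem 5(i) with $O(q\rho^{-2}\log p)$ observations. Every training fraction and every multiplicity correction therefore loses a factor of at least order $q$ there.

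Theorem 5 is narrower than Theorem 1, since it concerns the fractional posterior mode and not general covariance priors. We have shown its order to be attained only for $q=p$.

## Appendix

*Proof of Lemma 1.* For a vertex set $U$, let $\tilde R=\{(R^{-1})_{UU}\}^{-1}$ be the conditional covariance matrix given the other variables, and define $\tilde\Gamma$ in the same way. The chain rule for divergence gives
$$
\mathrm{KL}(R,\Gamma)\ge\mathrm{KL}(\tilde R,\tilde\Gamma). \tag{A1}
$$

Take $U=e$, and put $z=z_e(\Gamma)$ and $z'=z_e(R)$. After a common rescaling, $\tilde\Gamma=M(z)$ and $\tilde R=HM(z')H$, where $H=\operatorname{diag}(d_1,d_2)$ has positive diagonal. Put $d=d_1d_2$. Since $|M(z)|=1$ and $M(z)^{-1}=M(-z)$,
$$
\begin{aligned}
\mathrm{KL}(\tilde R,\tilde\Gamma)&=\tfrac12(d_1^2+d_2^2)\cosh z\cosh z'-d\sinh z\sinh z'-\log d-1\\
&\ge d\cosh(z-z')-\log d-1\ \ge\ \psi(z-z').
\end{aligned}
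$$
Equality holds when $d_1=d_2$ and $d=1/\cosh(z-z')$. This proves (i) and (ii).

For (iii), let $U=\{1,2,3\}$ be the three vertices. If $\Gamma\in M^+(G)$, then $\tilde\Gamma$ is diagonal. By (A1), $D_G(R)\ge-\tfrac12\log|C|$, where $C$ is the correlation matrix of $\tilde R$. Write $r_{ij}$ for the partial correlations of $R$, and let $\ell(t)=-\tfrac12\log(1-t^2)$, so that $\ell(\tanh y)=\psi(y)$. The standard identities for three variables are
$$
-\tfrac12\log|C|=\ell(r_{23})+\ell(C_{12})+\ell(C_{13}),
$$
$$
C_{12}=\frac{r_{12}+r_{23}r_{13}}{\{(1-r_{23}^2)(1-r_{13}^2)\}^{1/2}},\qquad C_{13}=\frac{r_{13}+r_{23}r_{12}}{\{(1-r_{23}^2)(1-r_{12}^2)\}^{1/2}}.
$$

Put $t=\tanh y$ and $a=|r_{23}|>t$. The two numerators are obtained from $(r_{12},r_{13})$ by a matrix whose least singular value is $1-a$. Hence
$$
C_{12}^2+C_{13}^2\ge\frac{2t^2(1-a)^2}{(1-a^2)(1-t^2)}.
$$
Using $s^2/2\le\ell(s)\le s^2/\{2(1-s^2)\}$, we find
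$$
D_G(R)\ge\ell(a)+2\,\frac{1-a}{1+a}\,\ell(t).
$$

If $a\le1/3$, the first term exceeds $\ell(t)$ and the second is at least $\ell(t)$. If $a>1/3$, then $\ell(a)\ge9a^2\ell(t)$, because $\ell(s)/s^2$ is increasing and $t\le1/3$. The function $9a^2+2(1-a)/(1+a)$ equals $2$ at $a=1/3$ and is strictly increasing beyond that point. In both cases $D_G(R)>2\ell(t)=2\psi(y)$. □
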